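# Concepts in Reverse: Classifying the Ambiguities of Concept Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Component Analysis (ConCA) treats an LLM representation as a linear mixture of the log-posteriors of discrete concepts. In a correct unmixing, the recovered probabilities must sum to one within each concept. We ask which *other* systems of concepts meet this requirement and produce the same representations. For posteriors that fill a set of positive volume, we classify the solutions of least dimension, for every mixing matrix. A rank computation divides the concepts into a flat part, which can be replaced by arbitrary coordinates, and a curved part, which has finitely many unmixings. Each of these comes from a stationary Markov chain on a graph: the true and recovered posteriors are its branching ratios at complementary sets of vertices. When the mixture arises exactly from next-token prediction, appending the softmax log-partition function removes the flat part. The remaining ambiguities are precisely the time reversals of Markov chains in which any two cycles meet. One such model has three binary concepts and five tokens.

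## 1 Introduction

An extracted concept tells us something about a language model only to the extent that a different concept would not have fitted equally well. Identifiability theory usually responds with conditions that exclude competing explanations. For ConCA, we show that the competing explanations can be listed, and that they have a probabilistic meaning.

### 1.1 Revisiting ConCA for Concept Extraction

**The mixture.** Liu et al. (2026) study discrete concepts $z_1,\dots,z_\ell$ that generate a context $x$ and a next token $y$. They argue that the last-layer representation satisfies

$$f(x)\approx A\,[\log p(z_i=v\mid x)]_{i,v}+b.$$

**The unmixing.** Since $A$ is unknown, they fit an autoencoder with a sparsity penalty on the exponentiated features. They leave unique recovery of individual concepts open.

### 1.2 Motivation and Contributions

ConCA's sources are logarithms of probability vectors. This constrains any solution, whether or not the concepts are sparse or independent.

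> **Problem.** If two systems of normalized concept posteriors give the same representations, how are they related?

**Contributions.** We reduce the problem to *curved* mixtures (Proposition 2.2) and classify their unmixings (Theorem 2.4). The classification holds from finitely many contexts and is stable under noise (Theorem 2.6). We then determine which ambiguities next-token prediction can produce (Theorem 3.1).

Earlier guarantees for additive decoders give sufficient conditions for uniqueness, and earlier work in algebraic statistics characterizes the equivalence of probability trees. Our classification needs neither full column rank nor a tree structure. Appendices A and C give the comparison.

## 2 Which Concepts Explain the Same Representations?

Concept $i$ takes $k_i\ge2$ values and has a posterior $p_i$ in the open probability simplex. Let $\Delta$ be the product of these simplices. A set $I$ of concepts has $d_I=\sum_{i\in I}(k_i-1)$ degrees of freedom, and $d=\dim\Delta$.

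**Definition 2.1.** A *mixture* is a map $F:\Delta\to\mathbb R^m$ of the form

$$F(p)=A\log p+b=\sum_{i=1}^{\ell}\sum_{v=1}^{k_i}a_{iv}\log p_{iv}+b.$$

A mixture $F':\Delta'\to\mathbb R^m$ *reproduces* $F$ if $\{p:F(p)\in F'(\Delta')\}$ has positive Lebesgue measure. It is an *unmixing* of $F$ if it does so with the least possible $d'=\dim\Delta'$.

The two mixtures may have different numbers and sizes of concepts. The encoder that assigns recovered posteriors is unrestricted. The relevant posteriors may also lie arbitrarily close to a vertex of $\Delta$, as in the low-entropy regime of Liu et al.

### 2.1 Preliminary: Flat and Curved Concepts

Let $A_I$ consist of the columns of the concepts in $I$, and put

$$\delta(I)=\operatorname{rank}A_I-d_I,\qquad\delta(\emptyset)=0.$$

This function is submodular, so it has a largest minimizer $I_0$. Call the concepts in $I_0$ *flat*. Let $W$ be the span of their columns, and let $\rho=d+\delta(I_0)$.

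The mixture is *curved* if $I_0=\emptyset$, that is, if $\delta(I)\ge1$ for all nonempty $I$. The *core* of $F$ is the mixture of the concepts outside $I_0$, taken modulo $W$. It is curved, because its value of $\delta$ at a nonempty set $J$ is $\delta(I_0\cup J)-\delta(I_0)\ge1$.

**Proposition 2.2.** *Every unmixing of $F$ has $d'=\rho$ and the same subspace $W$, and its core is an unmixing of the core of $F$. Conversely, take any unmixing of the core, any lift of it to $\mathbb R^m$, and any basis $(u_s)$ of $W$. Adding binary concepts with columns $(u_s,-u_s)$ gives an unmixing of $F$.*

The flat concepts can thus be replaced by logits in an arbitrary coordinate system. It remains to understand curved mixtures.

### 2.2 Every Remaining Ambiguity Comes from a Markov Chain

In a directed multigraph, a *fork* is a vertex with one incoming edge and at least two outgoing edges. A *join* is the reverse. The single edge is the vertex's *trunk*, and the others are its *branches*. A *circulation* assigns numbers or vectors to edges so that inflow equals outflow at each vertex.

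**Definition 2.3.** A *flow graph* is a finite loopless directed multigraph of forks and joins that admits a positive circulation. It carries a coloring of its vertices by black and white, a vector circulation $c_e\in\mathbb R^m$, and a bias $b$.

Each vertex $u$ is a concept whose values are its branches. Put $\epsilon_u=1$ for forks and $\epsilon_u=-1$ for joins. The *black mixture* has column $\epsilon_uc_e$ for each branch $e$ of a black vertex $u$. The *white mixture* has column $-\epsilon_uc_e$ for each branch of a white vertex. Both have bias $b$. The flow graph is a *time reversal* if all forks are black and all joins are white.

Every component of a flow graph is strongly connected, and a positive circulation $t$ is proportional to the stationary edge flow of a Markov chain. Its *branching ratios* at $u$ are the numbers $t_e/t_{\mathrm{trunk}(u)}$. At a fork they give the law of the next step, and at a join the law of the previous step.

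Conservation of $c$ gives

$$\epsilon_u\sum_{e\text{ branch of }u}c_e\log\frac{t_e}{t_{\mathrm{trunk}(u)}}=\sum_{e\text{ out of }u}c_e\log t_e-\sum_{e\text{ into }u}c_e\log t_e.$$

The right sides sum to zero over all vertices. So the black and white mixtures, evaluated at the black and white branching ratios, satisfy

$$F(p)=F'(p').\tag{1}$$

Our main result is that this construction accounts for every unmixing.

**Theorem 2.4.** *Let $F$ and $F'$ be mixtures in $\mathbb R^m$, and assume:*

- *(i) **(Curvature Condition)** $\operatorname{rank}A_I\ge d_I+1$ for every nonempty $I$.*
- *(ii) **(Minimality Condition)** $d'\le d$.*

*Then the following hold.*

*(a) $F'$ is an unmixing of $F$ if and only if $F$ and $F'$ are the black and white mixtures of a flow graph.*

*(b) For almost every $p$, and every $p'$ with $F'(p')=F(p)$, there is such a flow graph with a positive circulation whose branching ratios are $p$ and $p'$. In each component, with black set $I$ and white set $J$, we have $d_I=d'_J$ and $\delta(I)=1$, and the vectors $c_e$ are pairwise non-parallel.*

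*(c) $F$ has finitely many unmixings, and all are curved.*

**Justification for the Conditions.** By Proposition 2.2, Condition (i) always holds after passing to the core. Condition (ii) limits the recovered model to the dimension of the data. Some limit is necessary, since the logits of $m$ binary concepts reproduce every point of $\mathbb R^m$.

The simplest ambiguity is *splitting*. Arrange the values of one concept as the leaves of a tree, and replace the concept by the conditional distributions at the internal nodes. The chain rule makes the old log-probabilities linear in the new ones.

**Corollary 2.5.** *If $F$ is curved and $\delta(I)\ge2$ whenever $|I|\ge2$, then every unmixing is a splitting. Up to relabeling, $F$ is then its only unmixing with at most $\ell$ concepts.*

> **Highlight.** On normalized features, ConCA's ideal penalty $\|\exp(\hat z)\|_1$ equals the number of recovered concepts. It therefore penalizes splitting, but cannot separate two unmixings with equally many concepts.

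Finitely many contexts suffice for the classification.

**Theorem 2.6.** *Let $F$ be curved, and let $p^1,\dots,p^N$ have a joint density, with $N>m(2d+1)$. Consider candidates $\xi=(A',b',p'^1,\dots,p'^N)$ with $d'\le d$, and put $\operatorname{err}(\xi)=\max_n\|F'(p'^n)-F(p^n)\|$. Almost surely:*

*(a) If $\operatorname{err}(\xi)=0$, then $F'$ is an unmixing, and every pair $(p^n,p'^n)$ arises as in Theorem 2.4(b).*

*(b) Let $\mathcal K$ be a compact set of candidates with fixed concept sizes, containing an exact fit. There is a constant $C$, depending on $F$, $\mathcal K$ and the sample, such that each $\xi\in\mathcal K$ lies within $C\operatorname{err}(\xi)$ of an exact fit.*

## 3 Next-Token Prediction: Identifiability up to Time Reversal

So far $A$ has been arbitrary. We now require it to come from the generative model of Liu et al., with a finite vocabulary. If the posterior factorizes across concepts, the next-token distribution is

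$$P_y(p)=\sum_zp(y\mid z)\prod_ip_{iz_i}.$$

Let $g(y)$ be the unembedding vectors, and let $Z(p)=\sum_y\exp\langle F(p),g(y)\rangle$. Call a directed graph *intercyclic* if any two of its directed cycles share a vertex.

**Theorem 3.1.** *Let $F$ be a mixture, and assume:*

- *(i) **(Exactness Condition)** $\exp\langle F(p),g(y)\rangle/Z(p)=P_y(p)$ for all $y$ and all $p$ in a nonempty open set.*
- *(ii) **(Relevance Condition)** For every $i$, some likelihood $p(y\mid z)$ depends on $z_i$.*

*Then $\widetilde F=(F,\log Z)$ is a curved mixture. For each of its unmixings, the flow graphs in Theorem 2.4(b) can be chosen to be time reversals with intercyclic components.*

*Conversely, take any strongly connected intercyclic graph of forks and joins. Its forks and its joins are the concepts of two models that satisfy (i) and (ii) and have the same representations, unembeddings and next-token distributions.*

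**Justification for the Conditions.** Condition (i) makes exact the two approximations used by Liu et al., namely posterior factorization and linear mixing. It is restrictive: the proof shows that each token must specify the values of some concepts and ignore the others. Condition (ii) excludes concepts that have no effect on the next token.

The extra coordinate $\log Z$ is available from a forward pass. If some token has a likelihood independent of $z$, then $\log Z$ is affine in $F$, and the conclusions hold for $F$ itself.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, every unmixing of $\widetilde F$ is a splitting in either of these cases:*

*(a) Each concept has a token whose likelihood depends on that concept and no other.*

*(b) Every token's likelihood depends on every concept, and the vectors $g(y)$ affinely span $\mathbb R^m$.*

*In case (b), every concept is flat for $F$ alone.*

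> **Highlight.** In case (b), normalization identifies no individual concept from the representation. With the log-partition function appended, it identifies all of them up to splitting.

## 4 Examples

Write $\bar p=1-p$.

**Three concepts and five tokens.** Let $z\in\{0,1\}^3$ and $p_i=p(z_i=1\mid x)$. Exactly one of the patterns $10{*}$, ${*}10$, $0{*}1$, $111$, $000$ matches $z$. Let the next token name that pattern. Its distribution is

$$(p_1\bar p_2,\;p_2\bar p_3,\;p_3\bar p_1,\;p_1p_2p_3,\;\bar p_1\bar p_2\bar p_3).$$

These are the five cycle weights of the chain on $\mathbb Z/3$ that moves from $i$ to $i+1$ with probability $p_i$, and otherwise to $i-1$. Its stationary weights and backward probabilities are

$$\pi_i=1-p_{i+1}\bar p_{i+2},\qquad q_i=\pi_{i-1}p_{i-1}/\pi_i.$$

The same next-token distribution is therefore

$$(\bar q_1q_2,\;\bar q_2q_3,\;\bar q_3q_1,\;q_1q_2q_3,\;\bar q_1\bar q_2\bar q_3).$$

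For instance, $p=(\tfrac12,\tfrac13,\tfrac14)$ and $q=(\tfrac29,\tfrac37,\tfrac7{16})$ both give $(\tfrac13,\tfrac14,\tfrac18,\tfrac1{24},\tfrac14)$. Both explanations use three binary concepts, fit exactly and pay the same sparsity penalty. Yet each $q_i$ depends on all three true posteriors.

**Arbitrarily many concepts.** For odd $\ell\ge3$, use the chain on $\mathbb Z/\ell$ with steps $+1$ and $+2$, and replace each state by a join followed by a fork. Every cycle visits more than half the states, so the graph is intercyclic and Theorem 3.1 applies.

**Mixed colorings.** For $p_2<p_1$, put $q_1=p_2/p_1$ and $q_2=\bar p_1/\bar p_2$. Then

$$\Bigl(\log\frac{p_2}{p_1},\ \log\frac{\bar p_1}{\bar p_2},\ \log\frac{\bar p_2}{p_1}\Bigr)=\Bigl(\log q_1,\ \log q_2,\ \log\frac{\bar q_1}{\bar q_2}\Bigr).$$

Here the flow graph is an orientation of $K_4$ with one fork and one join of each color.

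## 5 Conclusion

Outside the flat subspace, normalization leaves finitely many explanations of a ConCA representation, and all of them are branching ratios of stationary flows. Exact next-token prediction narrows these to time reversals on intercyclic graphs. This suggests enforcing normalization within concepts and including the log-partition function among the inputs to the unmixing.

## References

- Bayer, D. and Eisenbud, D. Graph curves. *Adv. Math.* 86, 1991.
- Clarke, P. and Cox, D. Moment maps, strict linear precision, and maximum likelihood degree one. *Adv. Math.* 370, 2020.
- Duarte, E., Marigliano, O. and Sturmfels, B. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27, 2021.
- Görgen, C. and Smith, J. Q. Equivalence classes of staged trees. *Bernoulli* 24, 2018.
- Huh, J. Varieties with maximum likelihood degree one. *J. Algebr. Stat.* 5, 2014.
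- Kapranov, M. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.* 290, 1991.
- Kelly, F. P. *Reversibility and Stochastic Networks.* Wiley, 1979.
- Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- Little, J. B. Translation manifolds and the converse of Abel's theorem. *Compositio Math.* 49, 1983.
- Liu, Y., Gao, E., Gong, D., van den Hengel, A. and Shi, J. Q. Concept Component Analysis: A principled approach for concept extraction in LLMs. arXiv:2601.20420, 2026.
- Matthes, S., Han, Z. and Shen, H. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- McCuaig, W. Intercyclic digraphs. *Contemp. Math.* 147, 1993.
- Perfect, H. A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.* 66, 1969.
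- Sontag, E. D. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- Squires, C. and Ravikumar, P. A unifying framework for unsupervised concept extraction. arXiv:2604.24936, 2026.
- van den Dries, L. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Yang, B., Fu, X., Sidiropoulos, N. D. and Huang, K. Learning nonlinear mixtures: Identifiability and algorithm. *IEEE Trans. Signal Process.* 68, 2020.

# Appendix

## A Related Work

**Identifiability of concepts.** Squires and Ravikumar (2026) reduce concept identifiability to computing an intersection of admissible transformations. Yang et al. (2020) use a sum-to-one constraint to identify post-nonlinear mixtures. There the nonlinearity follows the mixing, whereas ConCA's logarithm precedes it.

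**Algebraic statistics.** The map $\mu$ below is the Horn–Kapranov parametrization (Kapranov, 1991; Huh, 2014), with real exponents allowed. Our "sides" are the rows of the Horn matrix that Duarte et al. (2021) attach to a staged tree. Cancellation of parallel sides corresponds to uniqueness of the minimal Horn pair (Clarke and Cox, 2020).

**Translation hypersurfaces.** Lie and Wirtinger related hypersurfaces that are sums of curves in two ways to theta divisors of algebraic curves; see Little (1983). That theory and the graph curves of Bayer and Eisenbud (1991) suggested looking for a graph. Our proofs use neither.

**Markov chains.** Invariance of cycle weights under time reversal is classical (see Kelly, 1979). McCuaig (1993) described the structure of intercyclic digraphs. The five patterns in Section 4 are a standard example of a subcube partition that does not come from a decision tree.

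## B Limitations and Discussion

**Theoretical limitations.** The posteriors may be statistically dependent, but must not be confined to a lower-dimensional set. When $d\ge m$, some concepts are necessarily flat, and recovering them requires further assumptions. We classify solutions of least dimension only. Theorem 3.1 assumes exactness, and the constant in Theorem 2.6 is not explicit.

**Methodological limitations.** We give no efficient unmixing algorithm and report no experiments on trained LLMs.

## C Comparison with Earlier Results

**Liu et al. (2026).** The matrix built in their approximate derivation has columns

$$a_{iv}=(\mathbf L^\top)^{-1}\bigl[p(z_i=v\mid y_r)-p(z_i=v\mid y_0)\bigr]_{r=1}^m.$$

These sum to zero over $v$. Hence $\delta$ is non-increasing, and every concept is flat for that matrix. Corollary 3.2(b) exhibits exact models with the same degeneracy and shows how to remove it.

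**Additive decoders.** Lachapelle et al. (2023) require linear independence of all first and within-block second derivatives. For binary concepts this means that $A$ has full column rank. It never holds if some $k_i\ge3$, since that block's derivatives span at most $k_i$ dimensions. Matthes et al. (2025) weaken the requirement to a separability condition. Neither result describes the solutions when its condition fails.

**Staged trees.** Görgen and Smith (2018) connect equivalent staged trees by sequences of swaps and resizes. Duarte et al. (2021, Corollary 16) characterize the same equivalence by equality of minimal Horn pairs. Their criterion corresponds to Step 2 of Appendix E. Steps 3–5 go further by determining every way the cancellation can occur. This includes cyclic ambiguities such as the five-token example, in which no concept is read by every token and so none can be the root of a tree.

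## D Lemmas on Tangent and Normal Spaces

The image of the differential $DF_p$ is $T(p)=\sum_iT_i(p)$, where

$$T_i(p)=\Bigl\{A_i\eta:\ \sum_vp_{iv}\eta_v=0\Bigr\}.$$

Put $a_{i0}=-\sum_{v\ge1}a_{iv}$. We call $a_{i0},\dots,a_{ik_i}$ the *sides* of concept $i$, since they form a closed polygon. Define

$$\lambda_i(w)=-\langle w,a_{i0}\rangle,\qquad\mu_i(w)=A_i^\top w/\lambda_i(w).$$

Where all $\lambda_i\ne0$, the map $\mu=(\mu_i)_i$ takes values in the affine hull of $\Delta$.

We use Rado's theorem in its defect form (Perfect, 1969). The largest number of independent columns with at most $n_i$ taken from block $i$ is

$$\min_I\Bigl(\operatorname{rank}A_I+\sum_{i\notin I}n_i\Bigr).\tag{2}$$

Suppose such a selection omits column $v_i$ of block $i$. The vectors

$$a_{iv}-(p_{iv}/p_{iv_i})\,a_{iv_i}\in T_i(p)\tag{3}$$

tend to $a_{iv}$ as $p_i$ tends to the vertex $v_i$. Replacing the selected columns of such blocks by (3) therefore preserves independence for some $p$. The minors are rational in $p$, so it does so for almost every $p$.

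**Lemma D.1 (Normals).**

*(a) $w\perp T(p)$ if and only if $A_i^\top w=\lambda_i(w)p_i$ for all $i$.*

*(b) If $\mu$ is a submersion at some point, then $F$ is curved.*

*(c) If $F$ is curved, then for almost every $p$ the map $DF_p$ is injective and $\mu^{-1}(p)$ is nonempty. Moreover, $\mu$ is a submersion at every point of that fiber.*

*Proof.* (a) Orthogonality to $T_i(p)$ says that $A_i^\top w$ is a multiple of $p_i$. Summing coordinates identifies the multiple.

(b) The submersion $(\mu_i)_{i\in I}$ factors through $A_I^\top w$ and is invariant under scaling that nonzero vector. Hence $d_I\le\operatorname{rank}A_I-1$.

(c) Fix $j$, and apply (2) with $n_j=k_j$ and $n_i=k_i-1$ for $i\ne j$. Curvature gives $d+1$ independent columns. By (3), for almost every $p$,

$$\dim\Bigl(\operatorname{span}A_j+\sum_{i\ne j}T_i(p)\Bigr)=d+1.$$

Since $\operatorname{span}A_j=T_j(p)+\mathbb Ra_{j0}$, we get $\dim T(p)=d$ and $a_{j0}\notin T(p)$. This holds for all $j$, so a generic $w\perp T(p)$ has every $\lambda_j(w)\ne0$. By (a), $\mu(w)=p$.

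At any point of this fiber, $\ker D\mu$ consists of the $\dot w$ with $A_i^\top\dot w\in\mathbb Rp_i$ for all $i$. This is $T(p)^\perp$, so $D\mu$ has rank $d$. ∎

**Lemma D.2 (Tangents).** *For any mixture, $\dim T(p)\le\rho$, with equality almost everywhere. If equality holds on a nonempty open set $O$, then $\bigcap_{p\in O}T(p)=W$.*

*Proof.* The space $T(p)$ lies in $W+\sum_{i\notin I_0}T_i(p)$, which has dimension at most $\rho$. Equations (2) and (3) with $n_i=k_i-1$ give equality almost everywhere.

Where equality holds, $T(p)$ contains $W$, and $T(p)/W$ is the tangent space of the core. By Lemma D.1(c) and continuity of $\mu$, the normals to the core over an open set include a nonempty open set of vectors. Its tangent spaces therefore intersect in zero. ∎

**Lemma D.3 (Local comparison).** *Let $d'\le\rho$. For almost every $p$, the equality $F(p)=F'(p')$ implies that $d'=\rho$, that $DF'_{p'}$ is injective, and that $F=F'\circ\phi$ near $p$ for an analytic submersion $\phi$ with $\phi(p)=p'$.*

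*Proof.* Choose a linear map $B:\mathbb R^m\to\mathbb R^\rho$ such that $BF$ is a submersion almost everywhere. Discard the points where it is not. By Sard's theorem, the critical values of $BF'$ form a null set. Discard their preimage under $BF$, which is also null. Any remaining solution $p'$ is a regular point of $BF'$, so $d'=\rho$ and $DF'_{p'}$ is injective.

Cover the regular points by countably many open sets $O_s$ on which $BF'$ is an analytic diffeomorphism. Put $\phi_s=(BF'|_{O_s})^{-1}\circ BF$. On each component of its domain, the analytic map $F-F'\circ\phi_s$ vanishes either identically or only on a null set. Discarding these null sets proves the claim. ∎

**Proof of Proposition 2.2.** Lemma D.3 shows that reproducing $F$ requires $d'\ge\rho$. The core has $\rho-\dim W$ degrees of freedom and, being curved, is its own unmixing.

In the stated construction, the added concepts contribute $\sum_su_s\log(p'_s/\bar p'_s)$, which ranges over all of $W$. The construction thus reproduces $F$ with $\rho$ degrees of freedom, and is an unmixing.

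For any unmixing, Lemma D.3 gives $T(p)=T'(\phi(p))$ on an open set, with $\phi$ an open map and $\rho'=\rho$. Lemma D.2 gives $W'=W$. Both cores then have $\rho-\dim W$ degrees of freedom. Reducing $F=F'\circ\phi$ modulo $W$ completes the proof. ∎

## E Proof of Theorem 2.4

**Intuition.** As a function of its normal vector, the representation has one logarithmic singularity for each side. Two explanations must cancel each other's singularities. A dimension count forces the sides to cancel in pairs, and the pairs are the edges of the graph.

*Proof.* We first prove (b). Take $p$ outside the null sets of Lemmas D.1 and D.3, and let $F'(p')=F(p)$. Since $\rho=d$, the map $\phi$ is a local diffeomorphism. Fix **any** $w_0$ with $\mu(w_0)=p$, and work in a small neighborhood $O$ of $w_0$.

**Step 1 (The second mixture is curved).** The two mixtures have the same tangent spaces. By Lemma D.1(a),

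$$A_j'^\top w=\lambda'_j(w)\,\phi_j(\mu(w))\qquad(w\in O).$$

Suppose $\lambda'_j(w_0)=0$. Differentiating at $w_0$ gives $A_j'^\top w=\lambda'_j(w)p'_j$ for all $w$. If $\lambda'_j\equiv0$, then $A'_j=0$, contradicting injectivity of $DF'$. Otherwise $\phi_j\circ\mu$ is constant off a hyperplane, although it is a submersion.

Thus all $\lambda'_j(w_0)\ne0$, and after shrinking $O$ we have $\mu'=\phi\circ\mu$. By Lemma D.1(b), $F'$ is curved. Every concept of either mixture therefore has independent columns. Its sides are nonzero and pairwise non-parallel.

**Step 2 (Sides cancel along each line).** We have

$$A_i\log\mu_i(w)=\sum_{v=0}^{k_i}a_{iv}\log|\langle w,a_{iv}\rangle|,$$

with Jacobian

$$H_i(w)=\sum_{v=0}^{k_i}\frac{a_{iv}a_{iv}^\top}{\langle w,a_{iv}\rangle}.$$

Define $H'_j$ likewise. Differentiating $F\circ\mu=F'\circ\mu'$ gives $\sum_iH_i=\sum_jH'_j=:H$.

Color the concepts of $F$ black and those of $F'$ white. Their *signed sides* are $a_{iv}$ and $-a'_{jv}$, respectively. For each line $L$ through the origin that contains a side, choose a spanning vector $e_L$. If concept $u$ has a signed side on $L$, write it as $\Lambda_{uL}e_L$. Otherwise put $\Lambda_{uL}=0$. For any vector $s$ indexed by all the concepts,

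$$\sum_is_iH_i-\sum_js_jH'_j=\sum_L(s^\top\Lambda)_L\,\frac{e_Le_L^\top}{\langle w,e_L\rangle}.\tag{4}$$

The rational functions on the right have poles on distinct hyperplanes, so they are linearly independent on $O$. Hence (4) vanishes on $O$ exactly when $s$ belongs to

$$\mathcal S=\{s:s^\top\Lambda=0\}.$$

In particular, $\mathbf 1\in\mathcal S$.

**Step 3 (The cancellations form an algebra).** For $w\in O$, the common tangent space has two direct decompositions, $T=\bigoplus_iT_i=\bigoplus_jT'_j$. Let $\Pi_i$ and $\Pi'_j$ be the corresponding projections of $T$.

The map $H=DF\circ D\mu$ is onto $T$. Since $H_i$ takes values in $T_i$, we have $H_i=\Pi_iH$, and likewise $H'_j=\Pi'_jH$. Consequently $s\in\mathcal S$ if and only if

$$\sum_is_i\Pi_i=\sum_js_j\Pi'_j\qquad\text{for all }w\in O.\tag{5}$$

Multiplying two identities of this form shows that $\mathcal S$ is closed under coordinatewise products. An algebra of real functions on a finite set that contains $\mathbf 1$ is spanned by the indicators of a partition. Let $\mathcal C=I\sqcup J$ be one class of this partition, with $I$ black and $J$ white. Taking ranks in (5) for its indicator gives $d_I=d'_J$. In particular, both sets are nonempty.

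**Step 4 (Sides cancel in pairs).** Suppose the sides of $\mathcal C$ occupy $n$ lines. The only dependencies among the rows of $\Lambda$ indexed by $\mathcal C$ are the multiples of $\mathbf 1_{\mathcal C}$. These rows thus have rank $|\mathcal C|-1$. Each row is a linear relation among the $e_L$, since a concept's sides sum to zero. Therefore

$$d_I+1\le\operatorname{rank}A_I\le n-|\mathcal C|+1.\tag{6}$$

The rows also sum to zero, so every occupied line carries at least two sides of $\mathcal C$. Counting sides gives

$$2n\le\sum_{u\in\mathcal C}(k_u+1)=2d_I+2|\mathcal C|.\tag{7}$$

Together, (6) and (7) force equality throughout. Thus $\delta(I)=1$, and every occupied line carries exactly two signed sides of $\mathcal C$. These are opposite vectors belonging to different concepts.

**Step 5 (The flow graph).** Within each class, join the two concepts on each line by an edge $e$. No side is orthogonal to $w_0$, because the posteriors are positive and all $\lambda_u(w_0)\ne0$. Direct $e$ away from the concept whose signed side pairs positively with $w_0$. Let $c_e$ be that signed side, and put $t_e=\langle w_0,c_e\rangle>0$.

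The signed sides of each concept sum to zero, so $c$ and $t$ are circulations. At a black vertex, the signed sides pair with $w_0$ to give

$$-\lambda_i(w_0),\quad\lambda_i(w_0)p_{i1},\ \dots,\ \lambda_i(w_0)p_{ik_i}.$$

The vertex is therefore a fork if $\lambda_i(w_0)>0$ and a join otherwise. Its trunk is side $0$, its branching ratios are $p_i$, and its columns are $\epsilon_ic_e$. The same computation at a white vertex gives ratios $p'_j$ and columns $-\epsilon_jc_e$.

Identity (1) now gives $F(p)-b=F'(p')-b'$, so $b=b'$. The indicator of any connected component belongs to $\mathcal S$, so the components are exactly the classes. Within a class, distinct edges lie on distinct lines. This proves (b) and the forward implication of (a).

**Step 6 (The converse).** Suppose $F$ and $F'$ come from a flow graph. A component with black set $I$ and white set $J$ has $\frac12(d_I+d'_J)+|I|+|J|$ edges. Its space of real circulations thus has dimension

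$$r=\tfrac12(d_I+d'_J)+1.$$

The map $w\mapsto(\langle w,c_e\rangle)_e$ takes values in this space. If $I\ne\emptyset$, then $r\ge\operatorname{rank}A_I\ge d_I+1$. So $d'_J\ge d_I$ in every component. Since $d'\le d$, equality holds in every component. Hence $I\ne\emptyset$ and $r=\operatorname{rank}A_I$.

It follows that every circulation on the component comes from some $w$, and is determined by its values on the branches of black vertices.

The $w$ that give positive circulations on the component form a nonempty open set. On it, the black branching ratios are $(\mu_i(w))_{i\in I}$. By Lemma D.1(c), this rational map is a submersion somewhere, hence on a dense set. The ratios attained therefore have nonempty interior. Choosing circulations independently on the components and applying (1) shows that $F'$ reproduces $F$. This proves (a).

**Step 7 (Finiteness).** The graphs have at most $2d$ vertices and $3d$ edges. By Step 6, the vector circulation is determined by the graph and by the assignment of columns of $A$ to black branches. There are finitely many choices. With Step 1, this proves (c). ∎

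**Components whose black vertices are forks.** Total in-degree equals total out-degree, so every component satisfies

$$\sum_{u\text{ fork}}(k_u-1)=\sum_{u\text{ join}}(k_u-1).\tag{8}$$

Since $d_I=d'_J$, if all black vertices are forks then all white vertices are joins.

**Proof of Corollary 2.5.** Each component has $\delta(I)=1$, hence one black vertex. Reversing its edges and negating $c$ changes neither mixture, so we may assume that this vertex is a fork. By (8), the others are joins.

Each join has one outgoing edge. By strong connectivity, following these edges leads to the fork. The joins therefore form a tree whose leaves are the fork's branches, and their branching ratios are the conditional probabilities in that tree. This is a splitting. It adds concepts unless the tree has a single join, in which case it is a relabeling. ∎

## F Proof of Theorem 2.6

**Lemma F.1 (Rigidity).** *Let $F$ be curved. If $\dot A\log p+\dot b\in T(p)$ on a nonempty open set, then $\dot A=0$ and $\dot b=0$.*

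*Proof.* Form the bipartite graph that joins each concept of $F$ to the lines containing its sides. The maps $H_i$ have independent nonzero images, so by (4) the black rows of $\Lambda$ are independent. A component with concept set $I$ and $n$ lines thus satisfies $d_I+1\le\operatorname{rank}A_I\le n-|I|$. It has $n+|I|$ vertices and $d_I+2|I|\le n+|I|-1$ edges, so it is a tree.

Put $\dot a_{i0}=-\sum_{v\ge1}\dot a_{iv}$. Let $u_L$ be the sum of the $\dot a_{iv}$, $v\ge0$, for which $a_{iv}\in L$. Pairing the hypothesis at $p=\mu(w)$ with $w$ shows that

$$\sum_L\langle w,u_L\rangle\log|\langle w,e_L\rangle|$$

is linear on an open set. Restrict to a generic line with direction $\zeta$, and differentiate twice. The result is a rational function that vanishes identically. Its residue where the line crosses $e_L^\perp$ is $\langle\zeta,u_L\rangle$. Hence every $u_L=0$.

The edge labels $\dot a_{iv}$ now sum to zero at each vertex of a forest. Removing leaves shows that they all vanish. Finally $\langle w,\dot b\rangle=0$ on an open set, so $\dot b=0$. ∎

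**A dimension count.** The following argument is of the type used by Sontag (2002). The real exponential field is o-minimal (Wilkie, 1996). We use three standard facts about its definable sets (van den Dries, 1998, Chapter 4):

- A definable subset of $\mathbb R^n$ is null exactly when its dimension is below $n$.
- Definable maps do not increase dimension.
- The dimension of a definable family is at most that of its base plus the largest dimension of a fiber.

Let $E_\theta\subset\Delta$ be a definable family of null sets with fewer than $N$ parameters. The samples that lie entirely in some $E_\theta$ form a set of dimension less than $N+N(d-1)=Nd$. So almost surely no $E_\theta$ contains the whole sample.

**Proof of (a).** Fix the sizes $k'_j$, for which there are finitely many choices. The parameter $\theta=(A',b')$ has at most $m(2d+1)$ entries. Write $F_\theta$ for its mixture.

Let $E_\theta$ consist of the $p$ for which $F_\theta(p')=F(p)$ has a solution that does not arise as in Theorem 2.4(b). Each $E_\theta$ is null by that theorem. The family is definable because there are finitely many possible graphs.

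Almost surely, then, every exact fit has at least one sample outside $E_\theta$. That sample supplies a flow graph, so $F_\theta$ is an unmixing. There are finitely many unmixings, and almost surely no sample lies in any of their sets $E_\theta$.

**Proof of (b).** Fix an unmixing $F_\theta$, which is curved. For $\dot\theta\ne0$, let $Y_{\dot\theta}$ be the set of $p'$ at which $DF_\theta$ is injective and its image contains $F_{\dot\theta}(p')$. By Lemma F.1, this definable set has empty interior, hence dimension below $d$. Since $F$ is an immersion almost everywhere, $F^{-1}(F_\theta(Y_{\dot\theta}))$ is null. By the dimension count, almost surely none of these sets contains the whole sample.

By Lemma D.3 and finiteness, almost surely $DF_\theta$ is also injective at every fitted posterior of every exact fit. The equations

$$F_{\dot\theta}(p'^n)+DF_\theta(p'^n)\,\dot p'^n=0\qquad(n=1,\dots,N)$$

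then force $\dot\theta=0$ and all $\dot p'^n=0$. Thus $\xi\mapsto(F_\theta(p'^n))_n$ is an immersion at every exact fit, and the claimed bound holds near each one.

If no constant worked on $\mathcal K$, there would be a sequence in $\mathcal K$ along which distance divided by error tends to infinity. The distances are bounded, so the errors tend to zero. A subsequence would converge to an exact fit, contradicting the local bound. ∎

## G Proof of Theorem 3.1

**Intuition.** Token probabilities sum to one, which supplies a normal vector that is positive on every true concept. This makes all true concepts forks. A token can then report only cycles, and two disjoint cycles would receive total probability above one.

*Proof.* By analyticity, the Exactness Condition holds on all of $\Delta$.

**Step 1 (Token probabilities are monomials).** Regard each $P_y$ as a polynomial on the affine hull of $\Delta$. For non-proportional irreducible polynomials $Q$, the forms $\mathrm dQ/Q$ are linearly independent. To see this, clear denominators in a relation and reduce modulo each $Q$.

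Each $\log P_y-\log P_{y'}$ is affine in $\log p$. Hence any irreducible factor other than the $p_{iv}$ has the same multiplicity in all $P_y$. That multiplicity is zero, because $\sum_yP_y=1$. Thus

$$P_y(p)=\kappa_y\prod_{i,v}p_{iv}^{\alpha_{y,iv}},\qquad\kappa_y>0.$$

Since $P_y$ has degree at most one in each block, $\alpha_{y,i}$ is zero or a standard basis vector. Evaluating at the vertices of $\Delta$ shows that $p(y\mid z)$ depends on $z_i$ exactly when $\alpha_{y,i}\ne0$.

**Step 2 (The augmented mixture is curved).** The function $\log Z=\langle F,g(y)\rangle-\log P_y$ is affine in $\log p$. So $\widetilde F$ is a mixture, with some matrix $\widetilde A$. For $w_y=(g(y),-1)$ we have $\langle w_y,\widetilde F\rangle=\log P_y$, and therefore $\widetilde A^\top w_y=\alpha_y$.

Put $w(p)=\sum_yP_y(p)w_y$. This vector is normal to $\widetilde F$ at $p$, because $\sum_yP_y\,\mathrm d\log P_y=0$. By relevance,

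$$\lambda_i(w(p))=\sum_{y:\,\alpha_{y,i}\ne0}P_y(p)>0.$$

Thus $\mu(w(p))=p$ for all $p$, so $\mu$ is a submersion at $w(p)$. By Lemma D.1(b), $\widetilde F$ is curved.

**Step 3 (Every ambiguity is a time reversal).** Run the proof of Theorem 2.4(b) with $w_0=w(p)$. All $\lambda_i(w_0)$ are positive, so all black vertices are forks. By (8), all white vertices are joins.

**Step 4 (Tokens report cycles).** Fix a component, with fork set $I$. The circulation $\tau_y(e)=\langle w_y,c_e\rangle$ equals $\alpha_{y,iv}$ on branch $v$ of fork $i$.

No cycle consists only of joins, since no edge would leave it and the component is strongly connected. Every edge is a branch of a fork or the trunk of a join. Applying conservation to the joins in topological order shows that $\tau_y$ is a nonnegative integer on every edge. It is therefore a sum of directed cycles.

No two of these cycles share a fork, because $\sum_v\alpha_{y,iv}\le1$. Two cycles that share a join also share the next fork. Hence $\tau_y$ is the indicator of a family $\Gamma_y$ of vertex-disjoint cycles, possibly empty.

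**Step 5 (Any two cycles meet).** An assignment $z_I$ selects one branch at each fork, and hence one outgoing edge at every vertex. Let $\Gamma(z_I)$ be the family of cycles formed by the selected edges. Every nonempty family of disjoint cycles occurs in this way: select its edges, and at every other vertex select the first edge of a shortest path to it.

Fix interior posteriors for the concepts outside $I$, and put

$$\beta_\Gamma=\sum_{y:\,\Gamma_y=\Gamma}\kappa_y\prod_{i\notin I,\,v}p_{iv}^{\alpha_{y,iv}}\ge0.$$

Evaluating $\sum_yP_y=1$ at the vertex $z_I$ gives

$$\sum_{\Gamma\subseteq\Gamma(z_I)}\beta_\Gamma=1.\tag{9}$$

By relevance, some nonempty $\Gamma$ has $\beta_\Gamma>0$, so (9) gives $\beta_\emptyset<1$. For each single cycle $\gamma$, it gives $\beta_{\{\gamma\}}=1-\beta_\emptyset$. For two disjoint cycles, the left side of (9) would be at least $\beta_\emptyset+2(1-\beta_\emptyset)>1$. So the component is intercyclic.

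**Step 6 (The converse).** Take a strongly connected intercyclic graph of forks and joins. Selecting a branch at each fork produces exactly one cycle. Let the next token be that cycle. Its probability $P_y$ is the product of the branch probabilities at its forks. Selecting a branch at each join defines a second model in the same way, on the same vocabulary.

For any $p\in\Delta$, let $t$ be the stationary edge flow of the chain with fork probabilities $p$, and let $p'$ be its branching ratios at the joins. For every cycle $y$,

$$P_y(p)=\frac{\prod_{e\in y}t_e}{\prod_{u\in y}t_{\mathrm{trunk}(u)}}=P'_y(p').$$

Choose a token $y_0$. Take $F=(\log(P_y/P_{y_0}))_{y\ne y_0}$, let $g(y_0)=0$, and let the other $g(y)$ be the standard basis vectors. Define $F'$ in the same way. Both models satisfy the Exactness Condition, and $F(p)=F'(p')$. Every branch lies on a cycle, so both also satisfy the Relevance Condition. ∎

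**Proof of Corollary 3.2.** By the proof of Corollary 2.5, it suffices to show that each component has only one fork.

(a) The token belonging to concept $i$ gives a cycle whose only fork is $i$. Two such cycles in one component must meet, and hence share a fork. So they belong to the same concept.

(b) Here $\langle w_y,\widetilde a_{i0}\rangle=-1$ for all $y$ and $i$. The $w_y$ span $\mathbb R^{m+1}$, so $\widetilde a_{i0}=(0,\dots,0,1)$ for every $i$. Two forks in one component would have distinct trunks carrying the same vector, contrary to Theorem 2.4(b).

Finally, in case (b), deleting the last coordinate gives $a_{i0}=0$, and so $\operatorname{rank}A_i\le k_i-1$. Then $\delta$ is non-increasing, and every concept of $F$ is flat. ∎
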